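\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\leb}{\mu_{\mathrm{Leb}}}
\newcommand{\gmin}{\gamma_{C,\min}}
\newcommand{\gmax}{\gamma_{C,\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof that a Natural Gradient Algorithm\\
Learns the Inverse Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akimoto (2012) studied a deterministic natural gradient variant of the
Covariance Matrix Adaptation Evolution Strategy on increasing transforms of a
convex quadratic function. He showed that its covariance matrix becomes
proportional to the inverse Hessian, with a bound at every iteration and an
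asymptotic rate. We give a shorter proof under the same hypotheses and with the
same constants. The bound comes from the identity
$1/(u(1-u))=1/u+1/(1-u)$, and the rate is the slope of $u(1-u)$ on a log-log
scale. No eigenvalue is followed from one iteration to the next, and no exact
recurrence for the condition number is needed. Linear convergence of the mean
and the covariance then follows from the triangle inequality. The argument also
shows that convergence persists when the normalized learning rate exceeds the
original limit of $1/2$, up to the sharp threshold $2/3$.
\end{abstract}

\section{Introduction}

The Covariance Matrix Adaptation Evolution Strategy (CMA-ES, \cite{HO})
minimizes a black-box function by drawing points from a Gaussian distribution
and moving that distribution toward the better points. Its efficiency on
ill-conditioned problems is attributed to the covariance matrix taking the shape
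of the inverse Hessian. Its rank-$\mu$ update can be read as a natural gradient
step \cite{ANOK}, and is an instance of Information-Geometric Optimization
(IGO, \cite{OAAH}).

Akimoto \cite{Aki} used this reading to define a deterministic natural gradient
descent (NGD) algorithm for which the learning of the inverse Hessian can be
proved. His main result \cite[Theorem~4]{Aki} concerns objectives
$g(x^\T Ax)$ with $g$ strictly increasing and $A$ positive definite. It says that
the covariance matrices $C^t$ satisfy $\Cond(C^tA)\to1$ at an explicit linear
rate. Linear convergence of the mean and the covariance is deduced from it
\cite[Theorem~5]{Aki}. We refer throughout to the corrected arXiv version of
that paper.

Benhamou et al.\ \cite{BALS} later adapted this analysis and computed the
constant in the natural gradient. Other work treats different dynamics:
continuous-time flows \cite{Bey}, selection from a large isotropic population
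\cite{SY}, and direct estimation of curvature \cite{GK}. For discrete-time IGO
with quantile weights, Kimura and Akimoto \cite{KA} prove that the covariance
vanishes, and obtain convergence of the mean under an assumption on the condition
number. For the NGD algorithm itself, the simplest earlier proof that we know is
the one in \cite{Aki}.

That proof builds an eigenbasis common to all iterations, shows that the
eigenvalues keep their order, and derives an exact recurrence for the condition
number. Ours does without these three steps. We retain from \cite{Aki} the
computation of the natural gradient and the observation that one iteration acts
on suitably scaled eigenvalues as $u\mapsto u(1-u)$. We then use only an interval
that contains the eigenvalues, and each of the two assertions of the theorem
becomes a one-line estimate, \eqref{eq:global} and \eqref{eq:local} below.

The devices behind these estimates are classical. Our partial fraction amounts to
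passing to the inverse covariance, which is the usual way to solve the Riccati
equation $\dot C=-CAC$; compare the continuous-time analysis in \cite{Bey}. The
quantity $\ln\Cond(CA)$ is Hilbert's projective distance between $C$ and
$A^{-1}$, familiar from contraction arguments \cite{Bir}. At normalized learning
rate $1/2$ the covariance update is, up to scale, the Newton--Schulz iteration
for $A^{-1}$, which is commonly analyzed through an interval containing the
spectrum \cite{PS}. No theorem from these sources is used.

Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:conv} contains the
complete proofs of both theorems. Section~\ref{sec:disc}, on which those proofs
do not depend, treats larger learning rates and compares the argument with the
original one. Section~\ref{sec:conc} concludes.

\section{The Algorithm}\label{sec:algo}

\subsection{Deterministic NGD Algorithm}

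Given a measurable objective $f:\R^d\to\R$, a mean $m\in\R^d$ and a symmetric
positive definite covariance $C$, put
\[
 V_f(x)=\leb\{y: f(y)\le f(x)\}^{2/d},\qquad
 J(m,C)=\mathbb{E}_{X\sim\mathcal N(m,C)}[V_f(X)],
\]
where $\leb$ is Lebesgue measure. The Fisher information of the Gaussian family
is block diagonal, with blocks $C^{-1}$ and $\frac12C^{-1}\otimes C^{-1}$.
Applying its inverse to $\nabla J$ gives the natural gradient
\begin{equation}\label{eq:natgrad}
 \delta m=C\,\nabla_mJ,\qquad \delta C=2\,C\,(\nabla_CJ)\,C.
\end{equation}
The algorithm of \cite{Aki} starts from any $m^0$ and any symmetric positive
definite $C^0$. With learning rates $\eta_m^t,\eta_C^t>0$, it iterates
\begin{equation}\label{eq:update}
 m^{t+1}=m^t-\eta_m^t\,\delta m^t,\qquad C^{t+1}=C^t-\eta_C^t\,\delta C^t,
\end{equation}
where $\delta m^t$ and $\delta C^t$ are the values of \eqref{eq:natgrad} at
$(m^t,C^t)$.

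\subsection{Notation and Basic Properties}

\noindent\textbf{Condition number.}
For a matrix with real eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ we write
$\Cond=\lambda_1/\lambda_d$, which is the meaning of $\Cond$ in
\cite[proof of Theorem~4]{Aki}. If $A$ and $C$ are symmetric and $A$ is positive
definite, then $CA$ is similar to $\sqrt A\,C\sqrt A$. Its eigenvalues are
therefore real, and they are all positive exactly when $C$ is positive definite.

\smallskip
\noindent\textbf{Norms and rates.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix. By the Cauchy--Schwarz inequality, $\norm{XY}\le\norm X\norm Y$. Each
error sequence below stays at zero if it ever reaches zero, and in that case we
read the ratio $0/0$ of consecutive errors as $0$.

\section{Convergence Properties}\label{sec:conv}

From now on $f(x)=g(x^\T Ax)$, with $g$ strictly increasing and $A$ symmetric
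positive definite. We begin with the natural gradient, computed as in
\cite{Aki}.

\begin{proposition}\label{prop:grad}
There is a constant $c>0$, depending only on $A$, such that $\delta m=cCAm$ and
$\delta C=cCAC$.
\end{proposition}

\begin{proof}
The set $\{y:f(y)\le f(x)\}$ is the ellipsoid $\{y:y^\T Ay\le1\}$ dilated by
$(x^\T Ax)^{1/2}$. Hence $V_f(x)=\frac c2x^\T Ax$ for a constant $c>0$, and
$J=\frac c2(m^\T Am+\Tr(AC))$. Insert $\nabla_mJ=cAm$ and $\nabla_CJ=\frac c2A$
into \eqref{eq:natgrad}.
\end{proof}

For $\kappa\in\{m,C\}$, define the normalized learning rate
\[
 \gamma_\kappa^t=\eta_\kappa^t\,\lambda_1\bigl((C^t)^{-1}\delta C^t\bigr)
 =\eta_\kappa^t\,\lambda_1(cC^tA).
\]
The hypotheses of \cite{Aki} are that, for positive constants $\gamma_{m,\min}$
and $\gmin$ and for all $t$,
\begin{gather}
 \gamma_{m,\min}\le\gamma_m^t\le1,\label{eq:asm-m}\\
 \gmin\le\gamma_C^t\le1/2.\label{eq:asm-C}
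\end{gather}
The main theorem describes how the covariance learns the shape of $A^{-1}$.

\begin{theorem}[{\cite[Theorem~4]{Aki}}]\label{thm:cond}
Under \eqref{eq:asm-C}, every $C^t$ is positive definite, and $k_t=\Cond(C^tA)$
tends to $1$, with
\begin{gather}
 k_t\le1+(1-\gmin)^t(k_0-1),\label{eq:bound}\\
 \limsup_{t\to\infty}\frac{k_{t+1}-1}{k_t-1}\le\frac{1-2\gmin}{1-\gmin}.
 \label{eq:rate}
\end{gather}
In \eqref{eq:rate} one may replace $\gmin$ by $\liminf_t\gamma_C^t$, and hence by
$\lim_t\gamma_C^t$ when this limit exists.
\end{theorem}

\begin{proof}
Let $p(u)=u(1-u)$. Suppose that $C^t$ is positive definite, and write
$\gamma=\gamma_C^t$. The eigenvalues of $M=\eta_C^t\,cC^tA$ lie in
$[\gamma/k_t,\gamma]$, and the update \eqref{eq:update} reads
$\eta_C^t\,cC^{t+1}A=p(M)$. The eigenvalues of $p(M)$ are the values of $p$ at
those of $M$, and $p>0$ on $(0,1)$. So the symmetric matrix $C^{t+1}$ is positive
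definite, and
\begin{equation}\label{eq:step}
 k_{t+1}=p(u)/p(v)\qquad\text{for some }u,v\in[\gamma/k_t,\gamma].
\end{equation}

Since $u\le\gamma\le1/2$, we have $p(u)\le p(\gamma)$. Split $1/p(v)$ into
partial fractions and bound each term:
\begin{equation}\label{eq:global}
 k_{t+1}=p(u)\Bigl(\frac1v+\frac1{1-v}\Bigr)
 \le\gamma(1-\gamma)\Bigl(\frac{k_t}{\gamma}+\frac1{1-\gamma}\Bigr)
 =1+(1-\gamma)(k_t-1).
\end{equation}
This gives \eqref{eq:bound}, and so $k_t\to1$.

The derivative of $\ln p(u)$ with respect to $\ln u$ is $r(u)=(1-2u)/(1-u)$, which
is nonnegative and decreasing on $(0,1/2]$. By \eqref{eq:step} and the mean value
theorem, there is $\xi_t\in[\gamma/k_t,\gamma]$ with
\begin{equation}\label{eq:local}
 \ln k_{t+1}=r(\xi_t)\ln(u/v)\le r(\gamma/k_t)\ln k_t.
\end{equation}
As $k_t\to1$ and $\ln k\sim k-1$ near $1$, the left side of \eqref{eq:rate} is at
most $r(\liminf_t\gamma_C^t)\le r(\gmin)$.
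\end{proof}

The convergence of the parameters themselves is a consequence.

\begin{theorem}[{\cite[Theorem~5]{Aki}}]\label{thm:param}
Under \eqref{eq:asm-m} and \eqref{eq:asm-C}, for both $\kappa=m$ and $\kappa=C$ we
have $\kappa^t\to0$ and
\begin{equation}\label{eq:param}
 \limsup_{t\to\infty}\frac{\norm{\kappa^{t+1}}}{\norm{\kappa^t}}
 \le1-\liminf_{t\to\infty}\gamma_\kappa^t\le1-\gamma_{\kappa,\min}.
\end{equation}
\end{theorem}

\begin{proof}
Let $N_t=C^tA/\lambda_1(C^tA)$. The matrix $A^{1/2}N_tA^{-1/2}$ is symmetric with
eigenvalues in $[1/k_t,1]$, so it tends to $I$, and therefore $N_t\to I$. By
Proposition~\ref{prop:grad}, both updates in \eqref{eq:update} have the form
\[
 \kappa^{t+1}=(1-\gamma_\kappa^t)\kappa^t+\gamma_\kappa^t(I-N_t)\kappa^t.
\]
Hence $\norm{\kappa^{t+1}}\le(1-\gamma_\kappa^t+\norm{I-N_t})\norm{\kappa^t}$. This
proves \eqref{eq:param}, and $\kappa^t\to0$ follows because
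$\gamma_{\kappa,\min}>0$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Effect of the Learning Rate}

When $\gamma_C^t>1/2$, an iteration can reverse the order of the eigenvalues, so
the ordering step of \cite{Aki} fails. Our argument never identifies $u$ and $v$.
Positive definiteness, \eqref{eq:step} and the equality in \eqref{eq:local} need
only $0<\gamma_C^t<1$, and they yield the following.

\begin{proposition}\label{prop:twothirds}
\textup{(i)} If $0<\gmin\le\gamma_C^t\le\gmax<2/3$ for all $t$, then $k_t\to1$ and
\[
 \limsup_{t\to\infty}\frac{k_{t+1}-1}{k_t-1}
 \le\limsup_{t\to\infty}\frac{|1-2\gamma_C^t|}{1-\gamma_C^t}<1.
\]
If \eqref{eq:asm-m} also holds, then so does the conclusion of
Theorem~\ref{thm:param}.

\textup{(ii)} If $\gamma_C^t=\gamma\in(2/3,1)$ for all $t$, then $k_t\to1$ only if
$k_t=1$ for some $t$. For $d=2$ this happens for at most countably many values of
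$k_0$.
\end{proposition}

\begin{proof}
(i) We have $\ln k_{t+1}\le|r(\xi_t)|\ln k_t$, and $|r|<1$ on $(0,2/3)$. Thus
$k_t\le k_0$, and every $\xi_t$ lies in the compact interval $[\gmin/k_0,\gmax]$,
on which $\max|r|<1$. It follows that $k_t\to1$. Then $\xi_t-\gamma_C^t\to0$,
which gives the rate. The proof of Theorem~\ref{thm:param} applies unchanged.

(ii) If $1<k_t<3\gamma/2$, then $r<-1$ on $[\gamma/k_t,\gamma]$. Both endpoints are
eigenvalues of $M$, so the mean value theorem gives
\[
 \ln k_{t+1}\ge\ln p(\gamma/k_t)-\ln p(\gamma)>\ln k_t.
\]
A sequence $k_t>1$ tending to $1$ would thus be eventually increasing, which is
impossible. For $d=2$, $k_{t+1}$ equals $p(\gamma)/p(\gamma/k_t)$ or its
reciprocal. Both are nonconstant rational functions of $k_t$, so each value of
$k_{t+1}$ has finitely many predecessors, and at most countably many $k_0$ lead
to $1$.
\end{proof}

\subsection{Comparison with the Original Proof}

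Both proofs start from Proposition~\ref{prop:grad}. From there, the proof of
Theorem~\ref{thm:cond} in \cite{Aki} has three stages.
\begin{enumerate}
\item It symmetrizes the recursion and shows by induction that one orthogonal
matrix diagonalizes all the iterates. Here we look at a single iteration and use
only the eigenvalues of a polynomial in a matrix. The same step gives positive
definiteness, which is a separate proposition in \cite{Aki}.
\item It factors the difference of each pair of updated eigenvalues, to show that
their order is the same at all times. Here it does not matter which old
eigenvalues produce the new extreme ones. Monotonicity of $p$ enters
\eqref{eq:global} only as the bound $p(u)\le p(\gamma)$.
\item It derives an exact formula for $(k_{t+1}-1)/(k_t-1)$, rearranges it to
obtain a uniform bound, and passes to the limit in it. Here no such formula is
needed. The factor $1-\gamma$ in \eqref{eq:bound} is $p(\gamma)/\gamma$, and the
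rate in \eqref{eq:rate} is $\gamma p'(\gamma)/p(\gamma)$.
\end{enumerate}
The exact formula keeps an interest of its own, since it gives the theoretical
curves for the simulations in \cite{Aki}. Our proof of Theorem~\ref{thm:param}
follows \cite{Aki} in passing through $N_t\to I$, but uses the triangle inequality
in place of von Neumann's trace inequality and estimates of singular values.

\section{Conclusion}\label{sec:conc}

Akimoto's theorem, with both of its constants, follows from two properties of the
polynomial $u(1-u)$: the partial fraction expansion of its reciprocal, and its
slope on a log-log scale. That slope has absolute value below one exactly on
$(0,2/3)$, which also determines how large the normalized learning rate may be.
Like the theorems of \cite{Aki}, these results concern the deterministic
algorithm, and we make no claim about its finite-sample version or about the
CMA-ES itself.

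\end{document}
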